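\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weighted $\ell_1$-Minimization under Arbitrary Support Information:\\ A Sharp $\log\log n$ Minimax Gap for Bounded Orthonormal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $\ell_1$-minimization compresses all prior information about the support of a signal into one number per index. With Gaussian measurements this can be very wasteful. We determine how wasteful it can be when the rows are drawn from a bounded orthonormal system, such as the Hadamard or cosine transform. We count the noiseless measurements needed to recover each fixed signal with probability $0.9$, in the worst case over such systems, in dimension $n=2^d$. For every family of allowed supports, weights computed from marginal probabilities come within a factor $O(\log\log n)$ of the best decoder, with no restriction on that decoder's running time. The underlying lower bound holds for any non-adaptive choice of rows from a Hadamard matrix with suitably ordered columns. The factor is sharp: we construct a family on which a robust polynomial-time decoder needs fewer measurements than every fixed choice of weights, by a factor of order $\log\log n$.
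\end{abstract}

\begin{center}
\textbf{Index Terms}\\[1mm]
Compressed sensing, weighted $\ell_1$-minimization, structured sparsity, bounded orthonormal systems, lower bounds
\end{center}

\section{Introduction}
Suppose that a sparse signal $x\in\R^n$ is observed through $y=Ax$, where $A$ is an $m\times n$ matrix, and that something is known in advance about the support of $x$. A popular way to use this knowledge is to choose weights $w_i\ge0$ and solve
\begin{equation}\label{wl1}
\min_z\ \|z\|_{1,w}:=\sum_{i=1}^n w_i|z_i|\quad\text{subject to}\quad Az=y .
\end{equation}
Needell, Saab and Woolf \cite{NSW} analyze this program, and its noisy form, with any number of distinct weights, and propose it as a method for arbitrary prior information. In their experiments on tree-structured signals and on video, the weight $w_i$ is a function of the probability $P_i$ that index $i$ is active. The video is measured with randomly selected rows of a two-dimensional cosine transform.

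Such weights discard every dependence between indices, and with Gaussian measurements the loss can be large. For example, a signal occupying one of $n/s$ disjoint blocks of length $s$ can be recovered from $O(s+\log n)$ Gaussian measurements \cite{BCDH}. Here all the $P_i$ are equal, and $\ell_1$-minimization needs of the order of $s\log(n/s)$ measurements. For $s\approx\log n$ the ratio is of order $\log n$.

In this work, we ask how much can be gained over \eqref{wl1} for the class of measurements used in the video experiment. We allow any family of supports and any competing decoder. In the minimax sense, the largest possible gain turns out to be of order $\log\log n$.

\subsection{Prior Work}
Restricted isometry conditions for weighted $\ell_1$-minimization appear in \cite{FMSY} for one support estimate and in \cite{NSW} for several. They were weakened in \cite{CL,CG}. For Gaussian matrices, the number of measurements and the choice of weights are studied in \cite{MS,Flinth,DJRV}. For bounded orthonormal systems, sufficient conditions are given in \cite{CP} without weights and in \cite{RW,Adcock} with weights adapted to function approximation. The search for a best convex regularizer for a given model is taken up in \cite{TGV}. Our comparison is with all decoders.

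Lower bounds for Fourier-type measurements go back to the Dirac comb example in \cite{CRT}. Its Hadamard analogue, the indicator of an affine subspace, is used in \cite{HR} and \cite{BLLMR} to prove lower bounds for unstructured sparsity. The closest result that we know of is due to Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ}. They show that block structure does not reduce the order of the number of non-adaptive Fourier samples needed for stable recovery. We use the same kind of test signal as these works. What we add is that every support model contains enough such signals to nearly match its marginal entropy, together with an example showing that the remaining gap is real.

\subsection{Contribution}
We attach two numbers to a family of supports of size at most $s$: a packing number $D$ and a marginal entropy $H$. In the worst case over bounded orthonormal systems, every decoder needs at least of the order of $D+s\log s$ noiseless measurements for exact recovery. Weighted $\ell_1$-minimization recovers each fixed signal from $O(H+s\log s)$ measurements in every such system, and $H=O(D\log\log n)$ always. For approximate recovery of signals of known norm, both bounds hold without the term $s\log s$, once the norm is added to \eqref{wl1} as a constraint.

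We then construct a multiscale block model for which the factor $\log\log n$ is attained. This requires a restricted isometry estimate in which the number of rows is governed by the most expensive scale alone, whereas weighted $\ell_1$-minimization pays for the sum of the scales.

\subsection{Organization}
Section \ref{sec:existing} describes the measurements and recalls the unweighted guarantee. Section \ref{sec:main} states and proves our results. Section \ref{sec:examples} applies them to symmetric models and to the tree model of \cite{NSW}, and Section \ref{sec:discussion} discusses their scope.

\section{Existing Results for Bounded Orthonormal Systems}\label{sec:existing}
Throughout, $n=2^d\ge2$ and $\kappa\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Logarithms are natural unless a base is shown.

\begin{definition}
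A \emph{bounded orthonormal system}, or simply a \emph{system}, is the law of a random vector $a\in\R^n$ with $\E aa^T=I$ and $\|a\|_\infty\le\kappa$. The matrix $A$ is drawn from the system if its rows $a_1,\dots,a_m$ are independent copies of $a$.
\end{definition}

A uniformly random row of the orthonormal two-dimensional cosine transform, multiplied by $\sqrt n$, is an example with $\kappa=2$. For another example, label the indices by a bijection $\pi:\{1,\dots,n\}\to\mathbb F_2^d$. The corresponding \emph{Hadamard matrix} has the rows $\big((-1)^{\ip{\xi}{\pi(i)}}\big)_{i\le n}$ for $\xi\in\mathbb F_2^d$. A uniformly random row gives a \emph{Hadamard system}, which has bound $1$. Different labelings only reorder the columns.

\begin{thm}[Cand\`es and Plan \cite{CP}]\label{thm:CP}
Fix an $s$-sparse $x\in\R^n$ and $\beta>0$, and draw $A$ from any system. If $m\ge C(1+\beta)s\log n$, then with probability at least $1-5/n-e^{-\beta}$ the vector $x$ is the unique solution of \eqref{wl1} with all weights equal to $1$.
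\end{thm}

\begin{remark}
Theorem \ref{thm:CP} concerns one signal at a time and holds for every system. We study the best guarantee of this form that prior information makes possible.
\end{remark}

\section{Weighted $\ell_1$-Minimization against Arbitrary Decoders}\label{sec:main}
We state the results in Section \ref{sec:statements} and prove them in Section \ref{sec:proof}.

\subsection{The Minimax Gap}\label{sec:statements}
A \emph{model} is a family $\F$ of subsets of $\{1,\dots,n\}$. Its \emph{sparsity} is the size of its largest member, which we assume is at least $1$. A vector is \emph{$\F$-sparse} if its support is contained in a member of $\F$. A \emph{decoder} is any function of $(A,y)$, possibly randomized.

\begin{definition}
Let $m_*(\F)$ be the least $m$ such that, for every system, some decoder recovers each fixed $\F$-sparse $x$ from $(A,Ax)$ with probability at least $0.9$. Define $m_{\rm w}(\F)$ in the same way, but require $x$ to be the unique solution of \eqref{wl1}. The weights may depend on $\F$ and on the system, but not on $A$ or $y$.
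\end{definition}

Clearly $m_*\le m_{\rm w}$. Our main result gives the order of their largest ratio.

\begin{thm}\label{thm:main}
Let $n=2^d$ and $1\le s\le n$. With the maximum taken over all models of sparsity at most $s$,
\[
c\log\big(2+\min\{s,\log n\}\big)\ \le\ \max_{\F}\frac{m_{\rm w}(\F)}{m_*(\F)}\ \le\ C\log\big(2+\min\{s,\log n\}\big).
\]
\end{thm}

The upper bound comes from estimates for each individual model. For a probability distribution $\mu$ on $\F$, write $P_i=\mu\{S:i\in S\}$. Define
\begin{align*}
H(\F)&=\max_\mu\ \sum_i P_i\log(e/P_i),\\
D(\F)&=\max\big\{k\log_2(2M):\ \text{there are $M$ disjoint sets of size $k$, each inside a member of $\F$}\big\}.
\end{align*}
Both numbers are at least the sparsity of $\F$. Let $P^*$ be the vector of marginals that attains $H(\F)$. For indices that lie in no member of $\F$, we reset $P_i^*=1/n$.

\begin{thm}\label{thm:model}
Let $\F$ be a model of sparsity $s$, and write $H=H(\F)$ and $D=D(\F)$.
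\begin{enumerate}
\item[(a)] There is a Hadamard matrix with the following property. Choose any $m$ of its rows, deterministically or at random, without knowledge of $x$. If a decoder achieves $\|\hat x-x\|_2\le1/2$ with probability at least $0.9$ for each $\F$-sparse unit vector $x$, then $m\ge D/5$. Moreover,
\[
m_*(\F)\ge c\,\big(D+s\log(es)\big).
\]
\item[(b)] Draw $A$ from any system and fix an $\F$-sparse $x$. If
\[
w_i=\sqrt{\log(es/P_i^*)}\qquad\text{and}\qquad m\ge C\big(H+s\log(es)\big),
\]
then $x$ is the unique solution of \eqref{wl1} with probability at least $0.9$.
\item[(c)] Draw $A$ from any system and fix an $\F$-sparse unit vector $x$. Take $w_i=\sqrt{\log(e/P_i^*)}$ and add the constraint $\|z\|_2\le1$ to \eqref{wl1}. If $m\ge CH$, then with probability at least $0.9$ every solution satisfies $\|\hat x-x\|_2\le1/2$.
\item[(d)] We have $H\le D\,\big(3+2\log_+\min\{s,\log n\}\big)$, where $\log_+=\max\{\log,0\}$.
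\end{enumerate}
\end{thm}

\begin{remark}
When $n$ is polynomial in $s$, the term $s\log s$ alone determines the order of $m_*$. That term is the classical coupon collector cost of exact recovery. Parts (a), (c) and (d) show that marginal information remains nearly sufficient when this cost is removed.
\end{remark}

\begin{remark}
Rescaling the weights does not change \eqref{wl1}, so they may be placed in $[0,1]$ as in \cite{NSW}. One may also use the marginals of a given prior in place of $P^*$. If these are positive, Lemma \ref{lem:certificate} shows that the rule $w_i\propto\sqrt{\log(es/P_i)}$ recovers a fixed signal with support $S$ from $C\sum_{i\in S}\log(es/P_i)$ measurements.
\end{remark}

The lower bound in Theorem \ref{thm:main} comes from the following construction. Given an integer $J$, put
\[
K=4^{J+1},\qquad b_j=2^j,\qquad t_j=K/b_j\qquad(0\le j<J).
\]
Level $j$ consists of $2^{t_j}$ blocks of $b_j$ indices each, and all blocks are disjoint. They fit into $\{1,\dots,n\}$ whenever $n\ge2^{2K}$. A member of the model $\F_J$ is a union of one block from each level. Thus $\F_J$ has sparsity $2^J-1$ and at most $2^{2K}\le n$ members.

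\begin{thm}\label{thm:example}
Let $J$ exceed an absolute constant, and let $n=2^d\ge2^{2K}$.
\begin{enumerate}
\item[(a)] Draw $A$ from any system, with $m\ge CK$. With probability at least $0.9$, every difference $h$ of two $\F_J$-sparse vectors satisfies
\[
\tfrac12\|h\|_2^2\le\tfrac1m\|Ah\|_2^2\le\tfrac32\|h\|_2^2 .
\]
\item[(b)] Draw $A$ from any Hadamard system, with $m\le JK/4000$. For every fixed $w\in[0,\infty)^n$ there is an $\F_J$-sparse $x$ that, with probability at least $3/4$, is not the unique solution of \eqref{wl1}.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:ls}
The decoder that wins here is efficient, uniform and robust. Given $y=Ax+e$, solve a least squares problem on each of the at most $n$ members of $\F_J$ and keep the best fit. Then $\|A(\hat x-x)\|_2\le2\|e\|_2$. On the event in (a), this gives $\|\hat x-x\|_2\le\sqrt{8/m}\,\|e\|_2$ for all $\F_J$-sparse $x$ and all $e$.
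\end{remark}

\subsection{Proof of Main Results}\label{sec:proof}

{\bfseries Proof Roadmap.} There are six lemmas.
\begin{itemize}
\item \emph{Lemmas \ref{lem:cosets} and \ref{lem:packing}} give the lower bound for all decoders. Disjoint pieces of supports carry signals that most rows cannot see, and large marginal entropy forces many disjoint pieces.
\item \emph{Lemmas \ref{lem:certificate} and \ref{lem:approx}} give exact and approximate recovery by weighted $\ell_1$-minimization.
\item \emph{Lemmas \ref{lem:rip} and \ref{lem:failure}} analyze the model $\F_J$.
\end{itemize}

{\bfseries Proof Notation.} We write $h_S$ for the vector that equals $h$ on $S$ and vanishes elsewhere. The $i$th column of $A$ is $A_i$, and $A_S$ is the submatrix with columns in $S$. The symbols $\varepsilon_1,\dots,\varepsilon_m$ denote independent uniform signs, independent of $A$.

\begin{lemma}[Signals on Cosets]\label{lem:cosets}
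Let $U\subset\mathbb F_2^d$ be a subspace with $k$ elements. Identify indices with their labels, and suppose that $M$ distinct cosets of $U$ each lie inside a member of $\F$.
\begin{enumerate}
\item[(i)] For any non-adaptive choice of $m$ rows of the Hadamard matrix, a decoder as in Theorem \ref{thm:model}(a) requires $m\ge0.4\,k\log_2(2M)$.
\item[(ii)] If $k\ge2$ and $A$ is drawn from the Hadamard system, then exact recovery of each $\F$-sparse vector with probability at least $0.9$ requires $m\ge(k/2)\log(0.8k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ range over representatives of the $k$ cosets of $U^\perp$, and let $t$ range over representatives of the $M$ given cosets of $U$. The vectors
\[
x^{t,\eta}_i=k^{-1/2}(-1)^{\ip{\eta}{i}}\,\mathbf 1\{i\in t+U\}
\]
are orthonormal and $\F$-sparse. The inner product of $x^{t,\eta}$ with row $\xi$ is $\pm\sqrt k$ if $\xi\in\eta+U^\perp$, and is $0$ otherwise. Let $V_\eta$ count the chosen rows in $\eta+U^\perp$, so that $\sum_\eta V_\eta=m$.

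For (i), take $x$ uniformly among the vectors $\pm x^{t,\eta}$. Condition on the rows, on the randomness of the decoder, and on $\eta$. There remain $2M$ equally likely signals and at most $2^{V_\eta}$ values of $y$. The signals are at least $\sqrt2$ apart, so each value of $y$ leads to success for at most one of them. The conditional probability of success is therefore at most
\[
\min\Big\{1,\frac{2^{V_\eta}}{2M}\Big\}\le\frac1{2M}+\frac{V_\eta}{\log_2(2M)},
\]
where we used the convexity of $v\mapsto 2^v$ on $[0,\log_2(2M)]$. Averaging gives $0.9\le\frac12+m/(k\log_2(2M))$.

For (ii), fix $t$ and take $x=\sum_\eta\sigma_\eta x^{t,\eta}$ with independent uniform signs. If $V_\eta=0$, then $y$ does not depend on $\sigma_\eta$, and the decoder succeeds with conditional probability at most $1/2$. Hence the number $Y$ of empty cosets satisfies $\Pp(Y=0)\ge0.8$. The events $\{V_\eta=0\}$ are negatively correlated, since $1-2/k\le(1-1/k)^2$. Thus $\operatorname{Var}Y\le\E Y$, and Chebyshev's inequality gives $\Pp(Y=0)\le1/\E Y$. The claim follows from $\E Y=k(1-1/k)^m\ge ke^{-2m/k}$.
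\end{proof}

\begin{lemma}[From Marginals to Packings]\label{lem:packing}
Let $P$ be the marginals of a distribution on a model $\F$ of sparsity $s$. Suppose that $n'\ge1$ of the $P_i$ are positive, and put $\varphi(u)=\sum_{i:P_i\le e^{-u}}P_i$. Then
\begin{equation}\label{weak}
u\,\varphi(u)\le2D(\F)\qquad\text{for }0<u\le\log n',
\end{equation}
and $\sum_iP_i\log(e/P_i)\le D(\F)\big(3+2\log_+\min\{s,\log n\}\big)$.
\end{lemma}

\begin{proof}
Write $D=D(\F)$. Singletons show that $D\ge\log n'$, which proves \eqref{weak} when $\varphi(u)\le1$.

Suppose that $\varphi=\varphi(u)>1$, and let $k=\lceil\varphi/2\rceil\le\varphi$. We select disjoint sets of size $k$ greedily. If $M'\le e^u/2$ sets have been selected, then the expected number of unselected indices $i$ with $P_i\le e^{-u}$ in a random member of $\F$ is at least
\[
\varphi-M'ke^{-u}\ge\varphi/2 .
\]
Some member therefore contains $k$ unselected indices, and we select them. We reach $M>e^u/2$ sets, so $D\ge k\log_2(2M)\ge\varphi u/2$. This proves \eqref{weak}.

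Next, $\sum_iP_i\log(1/P_i)=\int_0^\infty\varphi(u)\,du$. We use $\varphi\le s$ for $u\le D/s$, the bound $\varphi(u)\le n'e^{-u}$ for $u\ge\log n'$, and \eqref{weak} in between. This gives
\[
\sum_iP_i\log(e/P_i)\le s+D+1+2D\log_+\frac{s\log n'}{D}.
\]
Since $D\ge s\ge1$ and $D\ge\log n'$, the second claim follows.
\end{proof}

The next proof is a version of the golfing scheme \cite{Gross,CP} that uses one row per step, as in the randomized Kaczmarz method \cite{SV}. In place of Bernstein's inequality we use a self-normalized bound of the kind found in \cite{BT}. This is what permits weights of very different sizes.

\begin{lemma}[A Dual Certificate]\label{lem:certificate}
Suppose that $w_i\ge1$ for all $i$ and $\sum_ie^{-w_i^2}\le1$. Fix $x$ with support $S$, and put $W=\sum_{i\in S}w_i^2$. If $A$ is drawn from any system and $m\ge CW$, then $x$ is the unique solution of \eqref{wl1} with probability at least $0.9$.
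\end{lemma}

\begin{proof}
We may assume that $k=|S|\ge1$. Jensen's inequality gives $ke^{-W/k}\le1$, so $W\ge k\log k$. Also $W\ge k$. Put $p=\lfloor m/2\rfloor$ and $b=\lceil3\kappa^2k\rceil$. For large $C$ we have $p\ge b$ and $3p/b\ge\log k$.

Let $v_i=w_i\operatorname{sign}(x_i)$ and $q_0=v$. For $1\le l\le2p$, define
\[
\tau_l=\max\{p-l+1,\,b\},\qquad \beta_l=\frac3{\tau_l}\ip{a_l}{q_{l-1}},\qquad q_l=q_{l-1}-\beta_l\,(a_l)_S .
\]
The vector $u=\sum_l\beta_la_l$ lies in the row space of $A$, and $u_S=v-q_{2p}$.

Let $\E_l$ denote expectation given $a_1,\dots,a_{l-1}$. Since $\E aa^T=I$ and $\|(a_l)_S\|_2^2\le\kappa^2k\le\tau_l/3$,
\[
\E_l\|q_l\|_2^2\le(1-3/\tau_l)\|q_{l-1}\|_2^2,\qquad \E_l\beta_l^2=9\tau_l^{-2}\|q_{l-1}\|_2^2 .
\]
The inequality $1-3/\tau\le(1-1/\tau)^3$ gives $\E\|q_{l-1}\|_2^2\le W(\tau_l/p)^3$ for $l\le p-b+1$. Each later step multiplies this bound by $1-3/b$. Consequently,
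\begin{equation}\label{moments}
\sum_l\E\beta_l^2\le\frac{9W}p+\frac{3Wb^2}{p^3}\le\frac{12W}p,\qquad
\E\|q_{2p}\|_2^2\le W\Big(\frac bp\Big)^3e^{-3p/b}\le\frac{4\kappa^2W}p .
\end{equation}

Fix $i\notin S$. The increments $X_l=\beta_l(a_l)_i$ of $u_i$ satisfy $\E_lX_l=0$, because $q_{l-1}$ is supported on $S$. They also satisfy $X_l^2\le\kappa^2\beta_l^2$. The elementary inequality $e^{z-z^2/2}\le1+z+z^2/2$ yields, for every real $\lambda$,
\[
\E_l\exp\big(\lambda X_l-\tfrac{\lambda^2}2(X_l^2+\E_lX_l^2)\big)\le1 .
\]
Hence $\E\exp(\lambda u_i-\lambda^2V/2)\le1$, where $V=\kappa^2\sum_l(\beta_l^2+\E_l\beta_l^2)$ does not depend on $i$. Taking $\lambda=\pm24w_i$ gives
\[
\sum_{i\notin S}\Pp\big(|u_i|\ge w_i/2,\ V\le1/48\big)\le2\sum_ie^{-6w_i^2}\le2e^{-5}<0.02 .
\]
By \eqref{moments} and Markov's inequality, each of the events $V>1/48$ and $\|q_{2p}\|_2>1/(4\kappa)$ has probability at most $0.02$ when $C$ is large. The matrix Chernoff inequality \cite{Tropp}, applied to the $k\times k$ summands $(a_l)_S(a_l)_S^T$ of norm at most $\kappa^2k$, gives
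\[
\Pp\big(\lambda_{\min}(A_S^TA_S)\le m/2\big)\le ke^{-m/(8\kappa^2k)}\le0.02 .
\]

Assume that none of these events occurs, and let $h\ne0$ satisfy $Ah=0$. Then
\[
\sqrt{m/2}\,\|h_S\|_2\le\|Ah_{S^c}\|_2\le\kappa\sqrt m\,\|h_{S^c}\|_{1,w}.
\]
In particular $h_{S^c}\ne0$. Since $\ip uh=0$, we have $\ip vh=\ip{q_{2p}}{h_S}-\ip{u}{h_{S^c}}$, and so
\[
\|x+h\|_{1,w}-\|x\|_{1,w}\ge\ip vh+\|h_{S^c}\|_{1,w}\ge\Big(1-\frac12-\frac{\sqrt2}4\Big)\|h_{S^c}\|_{1,w}>0 .\qedhere
\]
\end{proof}

Approximate recovery follows from a standard symmetrization argument, in the spirit of \cite{PV}.

\begin{lemma}[Approximate Recovery]\label{lem:approx}
Fix $w\in[0,\infty)^n$ and a unit vector $x$ with support $S$. Put $W=\sum_{i\in S}w_i^2$ and $Q=\sum_ie^{-w_i^2}$, and draw $A$ from any system. With the supremum taken over the solutions of \eqref{wl1} under the added constraint $\|z\|_2\le1$,
\[
\E\sup\|\hat x-x\|_2\le8\kappa\,\big(\sqrt{2W}+\sqrt Q\big)/\sqrt m .
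\]
\end{lemma}

\begin{proof}
Let $h=\hat x-x$. Optimality gives $\|h_{S^c}\|_{1,w}\le\|h_S\|_{1,w}$, so $\|h\|_{1,w}\le2\sqrt W\|h\|_2$. The constraints give
\[
\|h\|_2^2\le-2\ip xh=2\ip{(A^TA/m-I)x}{h}.
\]
Let $T=\{g:\|g\|_2\le1,\ \|g\|_{1,w}\le2\sqrt W\}$ and $\zeta=\sum_l\varepsilon_l\ip{a_l}xa_l$. By symmetrization, the expected error is at most $\frac4m\E\sup_{g\in T}\ip\zeta g$.

Condition on $A$ and put $\nu=\kappa\|Ax\|_2$. Hoeffding's inequality gives $\Pp(|\zeta_i|>r)\le2e^{-r^2/(2\nu^2)}$. Integrating, we obtain $\E(|\zeta_i|-\sqrt2\nu w_i)_+^2\le4\nu^2e^{-w_i^2}$. For $g\in T$,
\[
\ip\zeta g\le\sqrt2\,\nu\|g\|_{1,w}+\Big(\sum_i(|\zeta_i|-\sqrt2\nu w_i)_+^2\Big)^{1/2}.
\]
The conditional expectation of the supremum is thus at most $2\nu(\sqrt{2W}+\sqrt Q)$. Finally, $\E\nu\le\kappa\sqrt m$.
\end{proof}

We now turn to $\F_J$. In the next two lemmas $s=2^J-1$, so that $t_j\ge2^{J+3}\ge8s$ and $b_jt_j=K$. Bounding the interactions between levels one pair at a time would lose a power of $J$. Instead, we charge each level to a different part of the decreasing rearrangement of $Ah$. The splitting of Rademacher sums used for this goes back to \cite{MontgomerySmith} (see also \cite{Mendelson}), and the last step of the proof follows \cite{RV}.

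\begin{lemma}[Isometry across Scales]\label{lem:rip}
Let $\Sigma$ be the set of unit vectors supported on at most two blocks from each level, and put $\Delta=\sup_{h\in\Sigma}\big|\|Ah\|_2^2-m\big|$. If $A$ is drawn from any system and $m\ge CK$, then $\E\Delta\le m/20$.
\end{lemma}

\begin{proof}
Let $\lambda$ be a large integer, to be chosen in terms of $\kappa$. Assume that $m\ge\lambda^2K$, and put $r_j=\lambda t_j\le m$. By symmetrization,
\begin{equation}\label{sym}
\E\Delta\le2\,\E\sup_{h\in\Sigma}\Big|\sum_l\varepsilon_l(Ah)_l^2\Big| .
\end{equation}
Condition on $A$, and let $R=\sup_{h\in\Sigma}\|Ah\|_2\le\sqrt{m+\Delta}$.

\emph{A bilinear bound at each level.} For $g\in\R^m$, let $g^{**}(r)$ be the average of the $r$ largest numbers $|g_l|$. This is a norm in $g$ and is nonincreasing in $r$. Define a second norm by $\|f\|_{(j)}=r_j\|f\|_\infty+\sqrt{t_j}\|f\|_2$. Fix $f,g\in\R^m$ and $\tau\ge1$. In the sum $\sum_l\varepsilon_lf_lg_l$, the $r_j$ terms with the largest $|g_l|$ contribute at most $r_j\|f\|_\infty g^{**}(r_j)$. In the other terms $|g_l|\le g^{**}(r_j)$. By Hoeffding's inequality,
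\begin{equation}\label{pair}
\Pp\Big(\Big|\sum_l\varepsilon_lf_lg_l\Big|>\tau\|f\|_{(j)}\,g^{**}(r_j)\Big)\le2e^{-\tau^2t_j/2}.
\end{equation}

Call $E\subset\R^m$ a \emph{$j$-space} if it is spanned by the columns of $A$ in two blocks from each level $i\ge j$. Since $\sum_{i\ge j}t_i\le2t_j$, there are at most $16^{t_j}$ such spaces. Each has dimension at most $2s\le t_j/4$. For each of the two norms, the unit ball of $E$ has a $1/4$-net in that norm with at most $9^{t_j/4}$ points. The norm of a bilinear form is at most twice its maximum over such a pair of nets.

Let $\Gamma$ be the least number such that
\begin{equation}\label{bilinear}
\Big|\sum_l\varepsilon_lf_lg_l\Big|\le\Gamma\,\|f\|_{(j)}\,g^{**}(r_j)
\end{equation}
for all $j$, all $j$-spaces $E$ and all $f,g\in E$. The $t_j$ are distinct positive integers, so for $\tau\ge4$ a union bound in \eqref{pair} gives
\[
\Pp(\Gamma>2\tau)\le2\sum_{t\ge1}\big(48e^{-\tau^2/2}\big)^t\le200e^{-\tau^2/2}.
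\]
Hence the conditional expectation of $\Gamma$ is at most an absolute constant.

\emph{Summing the levels.} Write $h\in\Sigma$ as $\sum_jh^j$, with $h^j$ supported on level $j$. Put $F=Ah$, $f^j=Ah^j$ and
\[
g^j=f^j+2\sum_{i>j}f^i=2F-f^j-2\sum_{i<j}f^i .
\]
Then $F_l^2=\sum_jf^j_lg^j_l$, and the first formula for $g^j$ shows that $f^j$ and $g^j$ lie in a common $j$-space. We have $\|f^j\|_\infty\le\kappa\sqrt{2b_j}\|h^j\|_2$ and $\|f^j\|_2\le R\|h^j\|_2$. Using $r_jb_j=\lambda K$ and the second formula for $g^j$, we obtain
\begin{align*}
\|f^j\|_{(j)}&\le\sqrt{r_j}\,\big(\kappa\sqrt{2\lambda K}+R/\sqrt\lambda\big)\|h^j\|_2,\\
\sqrt{r_j}\,(g^j)^{**}(r_j)&\le2\sqrt{r_j}\,F^{**}(r_j)+2\kappa\sqrt{2\lambda K}\sum_{i\le j}2^{(i-j)/2}\|h^i\|_2 .
\end{align*}
The intervals $(r_j/2,r_j]$ are disjoint, so Hardy's inequality gives
\[
\sum_jr_jF^{**}(r_j)^2\le2\sum_{r=1}^mF^{**}(r)^2\le8\|F\|_2^2\le8R^2 .
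\]
By Young's convolution inequality, the sequence $\big(\sum_{i\le j}2^{(i-j)/2}\|h^i\|_2\big)_j$ has Euclidean norm at most $4$. We now sum \eqref{bilinear} over $j$, apply the Cauchy--Schwarz inequality, and use $\lambda K\le m/\lambda$. The result is
\[
\Big|\sum_l\varepsilon_lF_l^2\Big|\le C\Gamma\Big(\sqrt{\lambda K}+\frac R{\sqrt\lambda}\Big)\big(R+\sqrt{\lambda K}\big)\le\frac{C\Gamma\,(m+\Delta)}{\sqrt\lambda}.
\]
By \eqref{sym}, $\E\Delta\le C\lambda^{-1/2}(m+\E\Delta)$. Since $\Delta$ is bounded, a sufficiently large $\lambda$ gives the claim.
\end{proof}

The last lemma reaches a prescribed point in the convex hull of random sign vectors by a change of measure. This device is familiar from the study of random polytopes \cite{DFM}.

\begin{lemma}[Failure of All Weights]\label{lem:failure}
The assertion of Theorem \ref{thm:example}(b) holds for $m=\lfloor JK/4000\rfloor$.
\end{lemma}

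\begin{proof}
For large $J$ we have $K\le m\le JK$. In each level $j$, choose a block $B_j$ that maximizes $\sum_{i\in B_j}w_i^2$, and write this maximum as $b_j\omega_j^2$ with $\omega_j\ge0$. Put $S=\bigcup_jB_j$ and $W=\sum_jb_j\omega_j^2$. If $W=0$, then at least $2^K>m$ weights vanish, and \eqref{wl1} never has a unique solution. We therefore assume that $W>0$.

Let $x$ have independent uniform signs on $S$ and vanish elsewhere. We show that, with probability at least $3/4$ over $x$ and $A$, the vector $x$ does not solve \eqref{wl1}. Averaging then yields a fixed sign pattern with the same property.

Put $Z=\sum_{i\in S}w_ix_iA_i$. By the inequalities of Markov and Hoeffding, with probability at least $0.85$,
\begin{equation}\label{Z}
\|Z\|_2^2\le10mW\qquad\text{and}\qquad\|Z\|_\infty^2\le2W\log(40m).
\end{equation}
Condition on $x$ and $A_S$ satisfying \eqref{Z}. Fix $j\ge J/2$, and let $z=\theta_jZ$ with $\theta_j=\sqrt{t_j/(100mW)}$. Then $\|z\|_2^2\le t_j/10$. For large $J$ we also have $\|z\|_\infty^2\le\log(40m)/(50b_j)\le1$.

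Every other block of level $j$ contains an index with $w_i\le\omega_j$. The labels of $S$ span a subspace of $\mathbb F_2^d$ with at most $2^s$ elements. We can therefore choose a deterministic set $I_j$ of such indices whose labels lie in distinct nonzero cosets of this subspace, with
\[
|I_j|\ge2^{t_j-s}-2\ge2^{t_j/2}.
\]
Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence, conditionally, the columns $A_i$ with $i\in I_j$ are uniform on $\{\pm1\}^m$ and pairwise independent.

Define $L_i=\prod_l(1+z_lA_{li})\ge0$. Then
\[
\E L_i=1,\qquad\E L_iA_i=z,\qquad\E L_i^2=\prod_l(1+z_l^2)\le e^{t_j/10}.
\]
Write $\operatorname{Av}$ for the average over $i\in I_j$. By pairwise independence, each of the quantities
\[
|\operatorname{Av}L_i-1|^2,\qquad\|\operatorname{Av}L_iA_i-z\|_2^2,\qquad\|\operatorname{Av}A_iA_i^T-I\|_F^2
\]
has expectation at most $m^2e^{-t_j/5}$. Recall that $t_j\ge2^{J+3}$ and $m\le J4^{J+1}$. For large $J$, Markov's inequality shows that with conditional probability at least $0.9$, for all $j\ge J/2$ at once,
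\begin{equation}\label{good}
\operatorname{Av}L_i\le2,\qquad\|\operatorname{Av}L_iA_i-z\|_2\le\tfrac12,\qquad\operatorname{Av}A_iA_i^T\succeq\tfrac14I .
\end{equation}
Thus \eqref{Z} and \eqref{good} hold together with probability at least $3/4$.

Suppose that they hold and that $x$ solves \eqref{wl1}. By the optimality conditions, some $\beta\in\R^m$ satisfies $\ip\beta{A_i}=w_ix_i$ for $i\in S$ and $|\ip\beta{A_i}|\le w_i$ for all $i$. In particular $\ip\beta Z=W$. The last inequality in \eqref{good} gives $\|\beta\|_2\le2\omega_j$, and the first two then give
\[
\theta_jW=\ip\beta z\le\operatorname{Av}L_i\ip\beta{A_i}+\tfrac12\|\beta\|_2\le3\omega_j .
\]
Squaring yields $b_j\omega_j^2\ge KW/(900m)$. There are at least $(J-1)/2$ levels with $j\ge J/2$, and summing over them gives $m\ge(J-1)K/1800$. This contradicts the choice of $m$.
\end{proof}

{\bfseries Putting it all together.} We begin with Theorem \ref{thm:model}. Take disjoint sets that attain $D$, and shrink their common size to a power of two, losing at most a factor $2$. Label them as distinct cosets of one subspace, and extend the labeling to a bijection. Lemma \ref{lem:cosets}(i) gives $m\ge D/5$, and in particular $m_*\ge D/5\ge s/5$. For $s\ge2$, we similarly label a subset of a largest member of $\F$ as a subspace with $k>s/2$ elements. Lemma \ref{lem:cosets}(ii) then gives $m_*\ge cs\log(es)$. This proves (a).

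For (b) and (c), note that $P\mapsto\sum_iP_i\log(e/P_i)$ has the partial derivatives $\log(1/P_i)$. Its maximizer over the convex hull of the indicator vectors of the members of $\F$ is therefore positive on every member. The directional derivative toward the indicator of $S\in\F$ is nonpositive, which gives
\[
\sum_{i\in S}\log(1/P_i^*)\le H .
\]
After the reset of unused indices, $\sum_iP_i^*\le s+1\le es$. The weights in (b) thus satisfy the hypotheses of Lemma \ref{lem:certificate} with $W\le H+s\log(es)$. For the weights in (c), Lemma \ref{lem:approx} applies with $W\le2H$ and $Q\le H$, and Markov's inequality completes the proof. Part (d) is Lemma \ref{lem:packing}.

Theorem \ref{thm:example}(a) follows from Lemma \ref{lem:rip} and Markov's inequality. Part (b) follows from Lemma \ref{lem:failure}, because deleting rows cannot turn $x$ into a unique solution.

Finally, the upper bound in Theorem \ref{thm:main} follows from parts (a), (b) and (d) of Theorem \ref{thm:model}. For the lower bound, we may assume that $\min\{s,\log n\}$ is large, since the ratio is always at least $1$. Take the largest $J$ with $2^J\le s$ and $2\cdot4^{J+1}\le\log_2n$. Then $J\ge c\log\min\{s,\log n\}$. Theorem \ref{thm:example} and Remark \ref{rem:ls} give $m_*(\F_J)\le CK$ and $m_{\rm w}(\F_J)\ge JK/4000$, as required.\qed

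\section{Examples}\label{sec:examples}

\subsection{Symmetric Models}
Suppose that $\F$ has sparsity $s$ and is invariant under a transitive group of permutations of the indices. Block models and cyclic shifts of a fixed pattern are examples. The uniform distribution on the orbit of a largest member has $P_i=s/n$, so \eqref{weak} gives $D\ge\frac s2\log(n/s)$. By Theorem \ref{thm:model}(a) and Lemma \ref{lem:certificate} with $w_i^2=\log(en)$,
\[
c\,s\log(en)\le m_*(\F)\le m_{\rm w}(\F)\le C\,s\log(en).
\]
Thus no such model, however restrictive, improves the order of the bound in Theorem \ref{thm:CP}, whatever decoder is used.

\subsection{Application to Tree-Sparse Signals}
For the tree used in the experiments of \cite{NSW}, no reordering of the columns is needed. Number the indices $0,\dots,n-1$ and label each by its binary digits. Node $0$ has the single child $1$, and each node $1\le i<n/2$ has the children $2i$ and $2i+1$. Let $\F$ consist of the rooted subtrees with $s$ nodes, where $n\ge4$ and $2\log_2n\le s\le n$.

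Let $k$ be the largest power of two not exceeding $s/4$. For $n/(2k)\le u<n/k$, the leaves below node $u$ are $uk,\dots,uk+k-1$. They form a coset of the subspace $\{0,\dots,k-1\}$ and lie in a rooted subtree with $2k-1+\log_2(n/k)\le s$ nodes. Lemma \ref{lem:cosets}(i), with $M=n/(2k)$, shows that every non-adaptive choice of rows and every decoder require
\[
m\ge\frac s{20}\log_2\frac{4n}s ,
\]
even without noise and for relative error $1/2$. In contrast, $O(s)$ Gaussian measurements suffice for this model \cite{BCDH}.

\section{Discussion}\label{sec:discussion}
Among noiseless fixed-signal guarantees that hold for all bounded orthonormal systems, the method of \cite{NSW} with suitable weights can be improved by a factor of order $\log\log n$ for some support models, and by no more for any. The comparison is a worst-case one, over both systems and signals in the model. It does not exclude larger gains for a particular transform, for typical signals drawn from a prior, or with adaptive sampling. Our lower bound for arbitrary decoders also applies to uniform and stable recovery, but we have not proved matching upper bounds in those settings.

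It would be interesting to determine $m_*(\F)$ up to constants for each model. It lies between constant multiples of $D+s\log(es)$ and $H+s\log(es)$. Theorem \ref{thm:example} shows that the second expression is not always the right order, and we do not know whether the first one is.

\end{document}
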